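# Minimax estimation of marginal structural models with many-valued time-varying treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a marginal structural model are often defined as a projection, so that the model need not be believed. With a fixed number of treatment regimes, believing the model improves only the constant in the asymptotic variance. We show that with many regimes it changes the rate. We consider categorical confounders and place no model on the treatment mechanism or the confounder process. With $K$ treatment levels at each of $\tau$ time points, $N=K^\tau$ regimes and $M$ confounder histories, the minimax mean squared error in a correct model is of order $\min\{1,\,n^{-1}+N^{M-1}n^{-M}\}$. Root-$n$ estimation is therefore possible at $n=N$, where the projection cannot be estimated at any polynomial rate. We obtain the sharp rate for arbitrary numbers of levels at each time point, and for continuous treatments under Hölder conditions of order at most one. The rates are attained by g-computation with a data-adaptive reference distribution, which also yields finite-sample confidence sets.

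## 1 Introduction

The effect of a time-varying treatment is described by the counterfactual means $\mathsf E[Y(\bar a)]$ under the regimes $\bar a=(a_1,\dots,a_\tau)$. If the treatment takes many values, the number $N$ of regimes can exceed the sample size $n$. A marginal structural model (Robins, 2000) replaces these means by a few coefficients. The model may be assumed correct, or its coefficients may be defined by projection with respect to a reference distribution on the regimes (Neugebauer and van der Laan, 2007). Martin, Santacatterina and Díaz (2024) take the second view. They construct an efficient, sequentially doubly robust estimator whose computation scales to many-valued treatments. Their work prompts two questions.

First, does the problem also scale statistically? Under positivity, their efficiency bound stays bounded as $N$ grows. Their estimator attains it if the treatment mechanism and the sequential regressions are estimated fast enough. When most regimes are observed once or never, these functions cannot be estimated without further structure.

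Second, does it then matter whether the model is true? A correct model imposes one equation per regime, so the number of restrictions grows with $N$. Efficiency theory at a fixed distribution does not measure what these restrictions are worth.

The closest results concern a single time point. Zeng, Balakrishnan, Han and Kennedy (2024) study a binary treatment with $k$ covariate strata. They show that a constant treatment effect can be estimated at the sharp rate $n^{-1}+kn^{-2}$, using the strata in which both arms are observed. With treatment and covariate exchanged, this is the counterpart of our simplest case, $\tau=1$ and $M=2$. Ma, Zhu, Jiao and Wainwright (2022) give minimax bounds for the value of a fixed policy over many arms when the assignment probabilities are unknown. That problem corresponds to a fixed projection. Kramer, Kennedy and Opper (2026) estimate many treatment-specific means under sparsity, with bounds that depend on the accuracy of nuisance estimators. Robins and Ritov (1997) showed that uniform consistency fails altogether with continuous confounders and unrestricted nuisance parameters.

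In this paper we answer both questions for categorical confounders. First, we find the minimax risk in a correct model, up to constants, for every sample size and every number of treatment levels at each time point. The number of confounder histories appears in the *exponent* of the rate. Second, we show that a correct model can be estimated from polynomially fewer observations than the projection. Third, we construct a rate-optimal estimator that uses no inverse probability weights and retains an interpretation when the model is wrong. Fourth, we find the corresponding rate for continuous treatments.

Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). The new difficulty is that both priors must satisfy the model exactly at every regime, while regimes with a common past share nuisance parameters. Our estimator extends the use of fully observed strata in Zeng et al. (2024). It also follows the suggestion of adapting the projection to the support in the data (Petersen et al., 2012).

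## 2 Notation and introduction of the problem

We observe $n$ independent copies of $Z=(L_1,A_1,\dots,L_\tau,A_\tau,Y)\sim\mathsf P$, where $Y=L_{\tau+1}\in[0,1]$. Overbars denote histories. Each confounder $L_t$ takes finitely many values, at least two, and $M_t$ is the number of values of $\bar L_t$. Until §6, the treatment $A_t$ takes $K_t\ge2$ values. We write
$$N_t=K_1\cdots K_t,\qquad \rho_t=n/N_t,\qquad N=N_\tau,\qquad M=M_\tau,\qquad N_0=1 .$$
Let $g_t$ and $p_t$ be the conditional distributions of $A_t$ and $L_t$ given the past, and let $\mu(\bar a,\bar l)=\mathsf E[Y\mid\bar A=\bar a,\bar L=\bar l]$. Under sequential randomization and positivity, $\mathsf E[Y(\bar a)]$ is given by the g-computation formula (Robins, 1986):
$$\theta(\bar a)=\sum_{\bar l}\mu(\bar a,\bar l)\prod_{t=1}^\tau p_t(l_t\mid\bar a_{t-1},\bar l_{t-1}).\tag{1}$$
The working model for $\theta(\bar a)$ is $m(\gamma\cdot\phi(\bar a))$. Here $\gamma$ lies in a closed ball $\Gamma\subset\mathbb R^d$ with centre $\beta_0$ and positive radius. We put $\theta_0=m(\beta_0\cdot\phi)$ and let $\Lambda_0$ be the uniform distribution on regimes.

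**Assumption 1** (Positivity). For a fixed $\epsilon\in(0,1)$, $\mathsf P(\bar A=\bar a,\bar L=\bar l)\ge\epsilon/(NM)$ for all $\bar a,\bar l$.

**Assumption 2** (Working model). The function $m$ is twice continuously differentiable with $m'>0$, and $|\phi|\le1$. For a fixed $\kappa>0$, we have $\int\phi\phi^\top d\Lambda_0\succeq\kappa I$ and $\kappa\le\theta_0\le1-\kappa$.

After rescaling, linear and logistic models in cumulative dose satisfy Assumption 2 with $\kappa$ independent of the $K_t$.

**Definition 1** (Projection). Let $\tilde m'=m$ and $\mathsf U(\Lambda)=\int\theta\phi\,d\Lambda$. For a reference distribution $\Lambda$ with $\int\phi\phi^\top d\Lambda\succ0$, define
$$\beta(\Lambda)=\operatorname*{argmin}_{\gamma\in\Gamma}\Big\{\int\tilde m(\gamma\cdot\phi)\,d\Lambda-\gamma\cdot\mathsf U(\Lambda)\Big\}.\tag{2}$$

This is the parameter of Martin et al. (2024), without baseline effect modifiers and restricted to $\Gamma$. Let $\mathcal P$ be the set of laws satisfying Assumption 1. Let $\mathcal M\subset\mathcal P$ be the set on which the model is correct, meaning that $\theta=m(\beta\cdot\phi)$ for some $\beta\in\Gamma$. On $\mathcal M$ we have $\beta(\Lambda)=\beta$ for every $\Lambda$.

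Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\tau,M,d,\epsilon,\kappa,m,\Gamma$ and, in §6, the Hölder parameters. They never depend on $n$ or on $K_1,\dots,K_\tau$.

## 3 Estimation under a fixed reference distribution

On $\mathcal P$, the stabilized weights for $\Lambda_0$ are at most $M/\epsilon$. The efficiency bound of Martin et al. (2024, Theorem 2) is therefore bounded uniformly in $N$. The next result shows that it is far from attainable when regimes are sparsely observed. The result is in the spirit of Ma et al. (2022) and serves as our benchmark.

**Proposition 1** (Lower bound for the projection). For every integer $k\ge1$ such that $N\{3en/(kN)\}^k\le1/2$,
$$\inf_{\hat\beta}\sup_{\mathsf P\in\mathcal P}\mathsf E|\hat\beta-\beta(\Lambda_0)|^2\ge c\,e^{-Ck}-C/N .$$

Let $N\to\infty$ and fix $\chi>0$. If $n\le N^{1-\chi}$, we may take $k=\lceil2/\chi\rceil$, so no estimator is uniformly consistent. If $n=o(N\log N)$, we may take $k=\lceil\chi\log N\rceil$ with $\chi$ arbitrarily small, so the risk is at least $N^{-o(1)}$.

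## 4 Minimax theory

To see why a correct model helps, take $\tau=1$ and fix a treatment $a$. Write $x_l=\mathsf P(A=a,L=l)$ and $y_l=x_l\,\mu(a,l)$. After clearing denominators, the model says that
$$\sum_l p_1(l)\,y_l\prod_{l'\ne l}x_{l'}=m(\beta\cdot\phi(a))\prod_l x_l .$$
Given $p_1$, this is a polynomial identity of degree $M$. Its terms can be estimated without bias from $M$ subjects who share a treatment, and the identities for different $a$ can be added. With several time points, each transition $p_{t+1}$ contributes $M_t$ further denominators. This suggests the effective sample size
$$\mathcal I_n=\max(n,N)\prod_{t=1}^\tau\min\Big(1,\frac n{N_t}\Big)^{M_t}.\tag{3}$$
Note that $\mathcal I_n\le n$, with equality when $n\ge N$. Our main result is that no other use of the model gives a better rate.

**Theorem 1** (Minimax lower bound). For every $n\ge1$, all $K_1,\dots,K_\tau\ge2$ and every unit vector $v\in\mathbb R^d$,
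$$\inf_{\hat\beta}\sup_{\mathsf P\in\mathcal M}\mathsf E\{v\cdot(\hat\beta-\beta)\}^2\ge c\min(1,\mathcal I_n^{-1}).$$

The bound applies to each coefficient separately, including the slope on cumulative dose. It holds for $\epsilon$ arbitrarily close to one, so it is not caused by extreme weights.

## 5 Construction of a rate-optimal estimator with finite-sample confidence sets

We apply g-computation only to the regimes for which it can be carried out without smoothing, and place the reference distribution on those regimes.

**Step 1.** Form disjoint folds $\mathcal V_0,\dots,\mathcal V_\tau$ of size $n_0=\lfloor n/(\tau+1)\rfloor$. Let $n_t(\bar a_t,\bar l_t)$ count the subjects in $\mathcal V_t$ with history $(\bar a_t,\bar l_t)$. Call $\bar a$ *complete* if $n_t(\bar a_t,\bar l_t)\ge1$ for every $t$ and every $\bar l_t$.

**Step 2.** For $t<\tau$, estimate $p_{t+1}$ by cell frequencies in $\mathcal V_t$. Estimate $\mu$ by cell means in $\mathcal V_\tau$. For each complete $\bar a$, substitute these estimates into (1) to obtain $\hat\theta(\bar a)$.

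**Step 3.** Among distributions $\Lambda$ on the complete regimes with $\int\phi\phi^\top d\Lambda\succeq(\kappa/2)I$, let $\hat\Lambda$ minimize
$$\sigma^2(\Lambda)=\sum_{t=0}^\tau\sum_{\bar a_t,\bar l_t}\frac{\lambda(\bar a_t)^2}{n_t(\bar a_t,\bar l_t)} .$$
Here $\lambda(\bar a_t)$ is the marginal mass of $\bar a_t$, $0/0=0$, and ties are broken by a fixed rule.

**Step 4.** Let $\hat\beta$ solve (2) with $\Lambda=\hat\Lambda$ and with $\hat{\mathsf U}=\int\hat\theta\phi\,d\hat\Lambda$ in place of $\mathsf U(\hat\Lambda)$. If Step 3 is infeasible, set $\hat\beta=\beta_0$.

There are at most $n$ complete regimes. Step 3 is thus a convex program in at most $n$ variables, however large $N$ is.

Let $\mathcal E$ be the event that this program is feasible. Let $\mathcal D$ collect the histories $(\bar A_{t,i},\bar L_{t,i})$ for $i\in\mathcal V_t$ and all $t$. Let $\underline m$ be the minimum of $m'(z)$ over $|z|\le\max_{\gamma\in\Gamma}|\gamma|$.

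**Theorem 2** (Coverage and risk of $\hat\beta$). Let $\mathsf P\in\mathcal P$. The model need not be correct.

(a) On $\mathcal E$, for every $z>0$, with conditional probability at least $1-2de^{-z}$ given $\mathcal D$,
$$|\hat\beta-\beta(\hat\Lambda)|\le\frac{\sqrt{2dz}}{\kappa\underline m}\,\sigma(\hat\Lambda).$$

(b) We have $\mathsf P(\mathcal E^c)+\mathsf E\big[|\hat\beta-\beta(\hat\Lambda)|^2\,1_{\mathcal E}\big]\le C/\mathcal I_n$.

Part (a) gives a computable confidence set. It covers $\beta$ if the model is correct, and the projection under $\hat\Lambda$ otherwise. Part (b) matches Theorem 1.

**Corollary 1** (Minimax risk). For all $n$ and $K_1,\dots,K_\tau$,
$$\inf_{\hat\beta}\sup_{\mathsf P\in\mathcal M}\mathsf E|\hat\beta-\beta|^2\asymp\min(1,\mathcal I_n^{-1}).$$
If $K_1=\dots=K_\tau=K$, this is of order
$$\min\Big(1,\ \frac1n+\frac{N^{M-1}}{n^M}\Big).\tag{4}$$

To obtain (4), note that if $n\ge K^{\tau-1}$, only the last factor of the product in (3) can differ from one. If $n<K^{\tau-1}$, then $\mathcal I_n\le N(n/N)^M\le K^{\tau-M}\le1$, and both minima equal one.

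With equal $K_t$, uniformly consistent estimation is therefore possible exactly when $n/N^{1-1/M}\to\infty$. At $n=N$ the risk is of order $n^{-1}$, whereas Proposition 1 gives $n^{-o(1)}$ for the projection.

## 6 Continuous treatments

Now let $A_t\in[0,1]$, let $\Lambda_0$ be uniform on $[0,1]^\tau$, and keep Assumption 2. Fix $0<\alpha\le1$ and $D>0$. Call $f$ $D$-Hölder if $|f(a)-f(a')|\le D|a-a'|^\alpha$. We assume that $\phi$ is $D$-Hölder and that $\theta_0$ is $D/2$-Hölder.

**Assumption 3** (Continuous treatments). The density of $(\bar A,\bar L)$ is at least $\epsilon/M$. The functions $\mu,p_2,\dots,p_\tau$ are $D$-Hölder in their treatment arguments.

The treatment densities need not be smooth. Let $\mathcal P_\alpha$ be the set of laws satisfying Assumption 3, and let $\mathcal M_\alpha$ be the subset on which the model is correct.

**Theorem 3** (Minimax risk with continuous treatments). We have
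$$\inf_{\hat\beta}\sup_{\mathsf P\in\mathcal M_\alpha}\mathsf E|\hat\beta-\beta|^2\asymp n^{-1}+n^{-\frac{2\alpha M}{2\alpha+\tau(M-1)}} .$$
The minimax risk for $\beta(\Lambda_0)$ over $\mathcal P_\alpha$ is at least $n^{-2\alpha/\tau-o(1)}$.

Root-$n$ estimation over $\mathcal M_\alpha$ is possible exactly when $\alpha\ge\tau/2$. For $\alpha<\tau/2$, the exponent strictly exceeds $2\alpha/\tau$ and decreases to it as $M$ grows.

## 7 Illustrative examples

The timing of a many-valued treatment matters. Take $\tau=2$ with binary confounders, so that $M_1=2$ and $M_2=4$, and let $K_1\asymp N^\chi$. By (3), uniform consistency is possible exactly when
$$n\gg N^{\max\{3/4,\ (3+2\chi)/6\}}.$$
A binary treatment followed by a many-valued one needs $n\gg N^{3/4}$. In the reverse order, the same treatments need $n\gg N^{5/6}$.

The gain shrinks as the confounder history becomes richer. The simulation of Martin et al. (2024) has one five-level and three binary confounders, so $M=40$. If the number of treatment levels in that design grows, the threshold is $N^{39/40}$.

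## 8 Discussion

A correct marginal structural model allows the reference distribution to be chosen after seeing which regimes the data support. Our results show that this freedom accounts for the model's entire benefit at the level of rates. They also show that the benefit is limited: with $M$ confounder histories and equal $K_t$, the model removes only a fraction $1/M$ of the exponent of $N$. Inference from smaller samples must rest on additional assumptions, such as the nuisance rate conditions of Martin et al. (2024).

We have not tracked the constants, which may grow quickly with $M$, and the estimator is designed for its rate rather than its constant. The case $\alpha>1$, and the gain from smooth treatment densities, remain open.

# Supplementary Material

## A Preliminary facts

**Stability.** Suppose $\int\phi\phi^\top d\Lambda\succeq(\kappa/2)I$. The criterion in (2) is then strongly convex with modulus $\kappa\underline m/2$. Let $\gamma,\gamma'$ be its minimizers for two vectors $\mathsf U,\mathsf U'$. Adding their first-order conditions gives
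$$|\gamma-\gamma'|\le 2|\mathsf U-\mathsf U'|/(\kappa\underline m).\tag{5}$$

**Two priors.** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $H$ bounds the total variation distance. Suppose a real parameter is constant under each of two priors, with values $\delta$ apart. If the two mixture laws of the sample are within total variation distance $1/2$, every estimator has Bayes risk at least $\delta^2/16$ under one of the priors. This is Le Cam's bound (Tsybakov, 2009, Chapter 2).

In all lower bounds $Y$ is binary, and $\theta_1=m((\beta_0+\delta v)\cdot\phi)$ for a small $\delta>0$. Taking every $g_t$ and $p_t$ uniform, $\mu\in\{\theta_0,\theta_1\}$ and $\delta=cn^{-1/2}$ gives the lower bound $c/n$ in Theorems 1 and 3.

**Groups of subjects.** Suppose that $(g_t,p_t)_{t\le\tau}$ has the same law under two priors, and that $|\mu-\theta_0|\le C\delta$ under both. A *label* is a function of $\bar A$ whose distribution is the same for all parameter values in their supports. Conditionally on the labels of $k$ subjects, the two mixture laws of their data satisfy
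$$H^2\le Ck\delta^2.\tag{6}$$
Indeed, for fixed parameters, replacing $\mu$ by $\theta_0$ costs at most $Ck\delta^2$ in $H^2$. By convexity the same holds for each mixture. After this replacement the two mixtures coincide, and (6) follows from the triangle inequality for $H$.

## B Lower bound for the projection (Proposition 1)

*Proof.* Partition the values of $A_\tau$ into blocks of size two or three. A *terminal node* is a pair $(\bar a_{\tau-1},B)$, where $B$ is a block. In each node, choose an *active* regime that maximizes $|\phi_1|$, where $\phi_1$ is the first coordinate of $\phi$. Choose another regime in the node as its *partner*.

For a small constant $\zeta\in(0,1)$, let
$$q_j=\frac{(-1)^j\binom kj}{Q\,(1+\zeta j/k)},\qquad j=0,\dots,k,$$
where $Q\le2^k$ is chosen so that $\sum_j|q_j|=1$. The identity $\sum_j(-1)^j\binom kj(y+j)^{-1}=k!/\prod_{j=0}^k(y+j)$, with $y=k/\zeta$, gives $\sum_jq_j\ge\{\zeta/(4e)\}^k$.

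Independently for each node, draw $j$ with probability $|q_j|$. Set $K_\tau g_\tau=1+\zeta j/k$ at the active regime and $K_\tau g_\tau=1-\zeta j/k$ at its partner. All other treatment and confounder probabilities are uniform. Under the prior indexed by $\pm$, set $\mu=\theta_0\pm\zeta(-1)^j\operatorname{sign}\phi_1$ at the active regime, and $\mu=\theta_0$ elsewhere. These laws lie in $\mathcal P$ for small $\zeta$.

A subject's node is a label, and the data in different nodes are independent given the labels. Consider a node with at most $k$ subjects. Its likelihood has the form $f(j)\{b_0\pm(-1)^jb_1\}$, where $f$ is a polynomial of degree at most $k$. If no subject has the active regime, then $b_1=0$. Otherwise $1+\zeta j/k$ divides $f(j)$. In that case $\sum_jq_jf(j)=0$, since it is a $k$th difference of a polynomial of lower degree. The two mixtures therefore agree unless some node contains more than $k$ subjects. This event has probability at most $N\binom nk(3/N)^k\le1/2$.

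The first coordinate of $\mathsf U(\Lambda_0)$ has variance at most $1/N$ under each prior. Since $\int|\phi_1|\,d\Lambda_0\ge\kappa$, its two prior means differ by at least $\Delta=(2\zeta\kappa/3)\{\zeta/(4e)\}^k$. Le Cam's bound, applied to these means, shows that the minimax risk for this coordinate is at least $\Delta^2/32-1/N$.

By (5), $\beta(\Lambda_0)$ is interior to $\Gamma$ for small $\zeta$. Hence $\mathsf U(\Lambda_0)=\int m(\beta(\Lambda_0)\cdot\phi)\phi\,d\Lambda_0$, which is a Lipschitz function of $\beta(\Lambda_0)$ on $\Gamma$. Estimators may be projected onto $\Gamma$, so the bound transfers to $\beta(\Lambda_0)$. ∎

## C Moment-matched priors (Lemmas 1 and 2)

We first construct priors along a single treatment path. Fix $t_0\in\{1,\dots,\tau\}$ and an integer $b\ge2$. Put $S_t=M_t+\dots+M_\tau$. Since $M_{t+1}\ge2M_t$, we have $S_t\le2M-1$.

For $t_0\le t<\tau$ and each $\bar l_t$, we introduce two *path variables*:

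- a number $x_t(\bar l_t)$, ranging over a set $\mathcal X_t$ of $2M$ positive numbers;
- a vector $p_{t+1}(\cdot\mid\bar l_t)$, ranging over a set $\mathcal Q_t$ of $2M$ strictly positive probability vectors.

Let $\eta$ collect the path variables. It ranges over a finite product grid. The *terminal variables* are real numbers $x(j,\bar l)$ and $u(j,\bar l)$, for $1\le j\le b$, subject to $\sum_jx(j,\bar l)=b$ for each $\bar l$. Write $u_j=u(j,\cdot)\in\mathbb R^M$, and define
$$w(\bar l)=\frac1{M_{t_0}}\prod_{t=t_0}^{\tau-1}p_{t+1}(l_{t+1}\mid\bar l_t),\qquad F_s(\bar l_{s+1})=\prod_{t=t_0}^sx_t(\bar l_t)\,p_{t+1}(l_{t+1}\mid\bar l_t),$$
with $F_{t_0-1}=1$. Note that $w$ is a strictly positive probability vector.

For $t_0\le s<\tau$, the *factors of depth $s$* are the functions $F_s(\bar l_{s+1})$. The *factors of depth $\tau$* are
$$F_{\tau-1}(\bar l)\,x(j,\bar l)\qquad\text{and}\qquad F_{\tau-1}(\bar l)\,x(j,\bar l)\,u(j,\bar l).$$
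For $r\in\{0,1\}$, let $\mathcal W_r$ be the span of the products of factors with the following property: for some $t\in\{t_0,\dots,\tau\}$, fewer than $S_t-r$ of the factors have depth at least $t$. Such a product has at most $2M-2-r$ factors of depth $\tau$. In particular, $\mathcal W_r$ is finite-dimensional. Let $\mathcal Z$ be the set on which the $b$ constraints $w\cdot u_j=0$ hold.

**Lemma 1** (No identity of low degree). If $f\in\mathcal W_0$ vanishes on $\mathcal Z$, then $f\equiv0$.

*Proof.* We begin with a special case.

*Claim.* Let $E$ be a set of $r\le1$ histories, and freeze $x(\cdot,\bar l)$ for $\bar l\in E$ at arbitrary values with sum $b$. Let $f\in\mathcal W_r$ be free of $u_{j^*}$ for some $j^*$. If the frozen $f$ vanishes on $\mathcal Z$, then it vanishes identically.

To prove the claim, set $u_{j^*}=0$ in a representation of $f$. Substitute $x(j^*,\bar l)=b-\sum_{j\ne j^*}x(j,\bar l)$ for $\bar l\notin E$, and expand. Regard the remaining free variables $x(j,\bar l)$ as the $x$ variables of time $\tau$.

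For a term of the expansion, let $k(\bar l_t)$ be its degree in the $x$ variables of time $t$ attached to $\bar l_t$, and let $k_t=\sum_{\bar l_t}k(\bar l_t)$. For $t<\tau$, a factor containing $x_t(\bar l_t)$ contains exactly one coordinate $p_{t+1}(l\mid\bar l_t)$. It contains at most one $x$ variable of time $t+1$, and that variable is attached to $(\bar l_t,l)$. The $x$ variables of time $t+1$ occur in no other way. Consequently
$$k(\bar l_t)\ge\sum_lk(\bar l_t,l).\tag{7}$$
If equality holds, the term depends on $p_{t+1}(\cdot\mid\bar l_t)$ only through the multiplier $\prod_lp_{t+1}(l\mid\bar l_t)^{k(\bar l_t,l)}$.

Each term has $k_t<S_t-r$ for some $t$. Call the largest such $t$ its *level*. We show by downward induction on $s$ that the terms of level $s$ sum to zero identically.

Discard the terms of higher level, which sum to zero by induction. By (7), all remaining terms have $k_t\le2M-2-r$ for every $t\ge s$. Each $x$ variable takes at least $2M$ values, and the constraints do not involve these variables. So the coefficient of each monomial in the $x$ variables of times $s,\dots,\tau$ vanishes on $\mathcal Z$. This monomial determines whether a term has level $s$. Fix a monomial of level $s$, and let $h$ be its coefficient. We must show that $h\equiv0$.

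Call $j\ne j^*$ *full* if the monomial contains $x(j,\bar l)$ for every $\bar l\notin E$. If $j$ is not full, or $j=j^*$, then $h$ is free of some coordinate of $u_j$. That coordinate can be adjusted to satisfy $w\cdot u_j=0$, so this constraint may be dropped. If no index is full, it follows that $h\equiv0$. This covers $s=\tau$, where $k_\tau<M-r$.

Otherwise $s<\tau$, and exactly one $j$ is full, because $k_\tau\le2M-2-r<2(M-r)$. By the definition of the level,
$$k_s-k_{s+1}<S_s-S_{s+1}=M_s .$$
There are $M_s$ histories $\bar l_s$, so equality holds in (7) for one of them. Thus $h$ is a positive multiplier times a function $\tilde h$ that is free of $p_{s+1}(\cdot\mid\bar l_s)$. Let this vector range over $\mathcal Q_s$, with all other variables except $u_j$ fixed. We obtain $2M$ distinct probability vectors $w$, and hence $2M$ distinct hyperplanes $w\cdot u_j=0$ on which $\tilde h$ vanishes. Since $\tilde h$ has degree less than $2M$ in $u_j$, it is zero. This proves the claim.

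We now prove the lemma. Both $\mathcal W_0$ and $\mathcal Z$ are invariant under rescaling each $u_j$. We may therefore assume that $f$ is homogeneous of degree $d_j$ in $u_j$ for every $j$. If some $d_j=0$, the claim with $r=0$ applies.

Otherwise fix $(j,\bar l)$ and write
$$f=\sum_{|\nu|=d_j}f_\nu\prod_{\bar l'}\{F_{\tau-1}(\bar l')\,x(j,\bar l')\,u(j,\bar l')\}^{\nu(\bar l')},$$
where $\nu$ is a multi-index and $f_\nu$ is free of $u_j$. Since $d_j\ge1$, we have $f_\nu\in\mathcal W_1$.

Freeze $x(\cdot,\bar l)$ at any admissible values with $x(j,\bar l)=0$. Only the terms with $\nu(\bar l)=0$ remain. They are free of $u(j,\bar l)$, so the $j$th constraint may be dropped. Comparing coefficients in $u_j$, and using continuity in $x$, shows that each remaining $f_\nu$ vanishes on $\mathcal Z$. By the claim with $E=\{\bar l\}$, each of them is zero.

Thus, for all $\eta$ and $u$, the function $f$ vanishes on every hyperplane $x(j,\bar l)=0$. These are $bM\ge2M$ distinct hyperplanes in the affine space of the terminal $x$ variables. The degree of $f$ in these variables is less than $2M$, so $f\equiv0$. ∎

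Call a product of fewer than $M$ of the quantities $x(j,\bar l)$ and $x(j,\bar l)u(j,\bar l)$ a *short product*.

**Lemma 2** (Two priors on a path). Let $\zeta>0$. Suppose all vectors in the sets $\mathcal Q_t$ are sufficiently close to uniform, depending only on $\zeta,b,M$. Then there are finitely supported laws $\Pi_0,\Pi_1$ for $(\eta,x,u)$ with the following properties.

1. Under $\Pi_\iota$, $w\cdot u_j=\iota$ for every $j$.
2. The pair $(\eta,x)$ has the same law under both. Under this law $\eta$ is uniform on its grid, $x$ is independent of $\eta$, and $|x(j,\bar l)-1|\le\zeta$.
3. The conditional expectation of a short product given $\eta$ depends on neither $\eta$ nor $\iota$.
4. Every $f\in\mathcal W_0$ has the same expectation under both.

*Proof.* We use the following observation twice. Suppose the members of a finite-dimensional space of continuous functions are determined by their values on a finite set, and give that set strictly positive weights. If the points are moved slightly, there are strictly positive weights on the new points that give every member of the space the same integral as before. This holds because the evaluation matrix of a basis has full row rank, and so has a locally continuous right inverse.

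Choose a finite set $\mathcal X$ of terminal $x$ values, with all coordinates within $\zeta$ of one, that determines polynomials of degree less than $2M$ on their affine space. Choose a finite set $\mathcal U$ that does the same on $\{u:\sum_{\bar l}u(j,\bar l)=0\text{ for all }j\}$. The map
$$(T_wu)(j,\bar l)=u(j,\bar l)-w\cdot u_j$$
is an isomorphism from this space onto $\{u:w\cdot u_j=0\text{ for all }j\}$.

Restrict $x$ to $\mathcal X$, and let $\mathcal W^+$ be the sum of $\mathcal W_0$ and the space of all functions of $(\eta,x)$. We show that its members are determined by their values on
$$\mathcal S=\{(\eta,x,T_wu):x\in\mathcal X,\ u\in\mathcal U\}.$$
Suppose that $f=f_0(\eta,x)+f_1$, with $f_1\in\mathcal W_0$, vanishes on $\mathcal S$. Then $f$ vanishes on $\mathcal Z$ for $x\in\mathcal X$. Setting $u=0$ shows that $f=f_1-f_1|_{u=0}\in\mathcal W_0$. By the choice of $\mathcal X$, this polynomial vanishes on all of $\mathcal Z$. Lemma 1 gives $f=0$.

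First use this fact in the case $t_0=\tau$. There $w$ is uniform, and $\mathcal W^+$ is spanned by the short products and the functions of $x$. Start from the uniform law on $\mathcal X\times\mathcal U$. For each $w$ near uniform, the observation gives a strictly positive law on $\mathcal X\times T_w\mathcal U$ with the same $x$ marginal and the same expectations of short products.

For general $t_0$, define $\Pi_0$ by drawing $\eta$ uniformly and then drawing $(x,u)$ from this law at $w=w(\eta)$. Its support is $\mathcal S$. Now add a small $\delta_0>0$ to every coordinate of $u$ at every point of $\mathcal S$. The observation gives a law $\Pi_1$ on the shifted points that agrees with $\Pi_0$ on $\mathcal W^+$. Finally, divide $u$ by $\delta_0$ in both laws. Properties 1, 2 and 4 follow.

For property 3, note that the factors of depth less than $\tau$ are positive and separate the points of the grid. Every function of $\eta$ is therefore a polynomial in them. Hence any function of $\eta$ times a short product lies in $\mathcal W_0$, by taking $t=\tau$ in its definition. Property 3 thus passes from $\Pi_0$ to $\Pi_1$. ∎

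## D Minimax lower bound (Theorem 1)

*Proof.* Section A covers the case $n\ge N$. Otherwise, let $t_0$ be the first $t$ with $\rho_t<1$, so that $\mathcal I_n=N\prod_{t\ge t_0}\rho_t^{M_t}$.

**The priors.** Let $g_t$ be uniform for $t<t_0$, and let $p_t$ be uniform for $t\le t_0$. For $t\ge t_0$, partition the values of $A_t$ into blocks of size two or three. Give the members of a block the coefficients $\omega=(1,-1)$ or $\omega=(1,1,-2)$. Let $\Xi$ be a set of $2M$ numbers in $[-\zeta,\zeta]$. For $t_0\le t<\tau$, make the following independent uniform draws.

- For each $\bar a_{t-1}$, $\bar l_t$ and block, draw $\xi\in\Xi$. On that block, set $K_tg_t(a_t\mid\bar a_{t-1},\bar l_t)=1+\omega(a_t)\xi$.
- For each $\bar a_t$ and $\bar l_t$, draw $p_{t+1}(\cdot\mid\bar a_t,\bar l_t)\in\mathcal Q_t$.

Along each $\bar a_{\tau-1}$, these draws give path variables $\eta$ as in Section C, with $x_t=K_tg_t$ and $\mathcal X_t=1+\omega(a_t)\Xi$.

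Given all these draws, draw $(x,u)$ from $\Pi_\iota(\cdot\mid\eta)$, with $b=|B|$, independently for each terminal node $(\bar a_{\tau-1},B)$. Set
$$K_\tau g_\tau(a_\tau\mid\bar a_{\tau-1},\bar l)=x(a_\tau,\bar l),\qquad \mu(\bar a,\bar l)=\theta_0(\bar a)+\{\theta_1(\bar a)-\theta_0(\bar a)\}\,u(a_\tau,\bar l).$$
Lemma 2 is used for a bounded number of grids and block sizes, so $|u|\le C$. For small constant $\zeta$, sets $\mathcal Q_t$ near uniform, and $\delta\le c$, the resulting laws lie in $\mathcal P$.

Under the regime $\bar a$, the product in (1) equals $w(\bar l)$. Property 1 therefore gives $\theta=\theta_\iota$ at every regime. The two priors are supported on $\mathcal M$, with $\beta=\beta_0+\iota\delta v$.

**Clusters.** Let $B_t$ be the block containing $A_t$. Given the past, each block $B$ has probability $|B|/K_t$. Hence $(\bar A_{t_0-1},B_{t_0},\dots,B_\tau)$ is a label. Call its truncation at $B_t$ the *$t$-label*. A *cluster* is the set of subjects with a given $t_0$-label. Different clusters involve independent parameters, so their data are independent under each mixture, given all the labels.

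Call a cluster *rich* if at least one of the following holds.

- (R1) There is a label such that, for every $t\ge t_0$, at least $S_t$ subjects in the cluster have its $t$-label.
- (R2) The cluster contains two disjoint sets of $M$ subjects, and the label is constant within each set.

**A cluster that is not rich carries no information.** Fix data for such a cluster that are consistent with its labels. We show that the expected likelihood does not depend on $\iota$.

The contribution of $(A_\tau,Y)$ to a subject's likelihood is a linear combination of $x(A_\tau,\bar L)$ and $x(A_\tau,\bar L)u(A_\tau,\bar L)$, with coefficients free of $\iota$. By property 3, integrating out $(x,u)$ at a terminal node with fewer than $M$ subjects gives a constant free of $\iota$. If all nodes are of this kind, we are done.

Otherwise, since (R2) fails, exactly one node $(\bar a_{\tau-1},B)$ has at least $M$ subjects. Its path variables and terminal variables have joint law $\Pi_\iota$. Each subject's remaining likelihood is a function of these variables times a function of variables off the path. The off-path variables are independent of the others and have the same law under both priors, so we integrate them out.

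Up to constants, the subjects then contribute as follows.

- A subject in the node contributes a combination of factors of depth $\tau$.
- A subject who follows $\bar a_{s-1}$ and enters a different block at time $s\le\tau$ contributes $F_{s-1}(\bar L_s)$.
- A subject who follows $\bar a_{s-1}$ and takes another treatment in the block of $a_s$, where $s<\tau$, contributes $F_{s-1}(\bar L_s)$ times an affine function of $x_s(\bar L_s)$. Here $F_{s-1}(\bar L_s)x_s(\bar L_s)=\sum_lF_s(\bar L_s,l)$.

In every case, a subject contributes a factor of depth at least $t$ only if the subject has the node's $t$-label. Since (R1) fails, the product lies in $\mathcal W_0$. Property 4 gives the assertion.

**Rich clusters are rare.** There are at most $N$ labels, and each $t$-label has probability at most $C/N_t$.

Under (R1), working from $t=\tau$ downwards, we can select disjoint groups of $M_\tau,\dots,M_{t_0}$ subjects such that group $t$ has the given $t$-label. The expected number of such selections in the sample is at most
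$$CN\prod_{t\ge t_0}\rho_t^{M_t}=C\mathcal I_n .$$
The expected number of pairs of sets as in (R2) is at most
$$C\,\frac{N^2}{N_{t_0}}\,\rho_\tau^{2M}=CN\rho_\tau^M\,\rho_{t_0}\,\rho_\tau^{M-1}\le C\mathcal I_n .$$
The last step uses $\rho_\tau\le\rho_t<1$ for $t\ge t_0$, together with $\sum_{t<\tau}M_t\le M-1$.

Given the labels of the selected subjects, their cluster has expected size at most $2M+C\rho_{t_0}\le C$. The expected number of subjects in rich clusters is therefore at most $C\mathcal I_n$.

Apply (6) to each rich cluster, sum over clusters, and average over the labels. The two mixture laws of the sample satisfy $H^2\le C\delta^2\mathcal I_n$. Le Cam's bound with $\delta^2=c\min(1,\mathcal I_n^{-1})$ completes the proof. ∎

## E Coverage and risk of the estimator (Theorem 2)

*Proof of (a).* Given $\mathcal D$, the distribution $\hat\Lambda$ is fixed, and the responses $L_{t+1,i}$, for $i\in\mathcal V_t$ and $0\le t\le\tau$, are independent. Each product in $\hat\theta(\bar a)$ has one conditionally unbiased factor from each fold. Hence $\mathsf E[\hat{\mathsf U}\mid\mathcal D]=\mathsf U(\hat\Lambda)$.

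Change one response in the cell $(\bar a_t,\bar l_t)$ of fold $t$. This affects $\hat\theta(\bar a)$ only if $\bar a$ extends $\bar a_t$, and then by at most $1/n_t(\bar a_t,\bar l_t)$. So $\hat{\mathsf U}$ changes by at most $\hat\lambda(\bar a_t)/n_t(\bar a_t,\bar l_t)$. The squares of these bounds, summed over subjects, equal $\sigma^2(\hat\Lambda)$.

By the bounded differences inequality (McDiarmid, 1989), each coordinate of $\hat{\mathsf U}-\mathsf U(\hat\Lambda)$ exceeds $\sigma(\hat\Lambda)\sqrt{z/2}$ in absolute value with probability at most $2e^{-z}$. A union bound and (5) give the result. ∎

*Proof of (b).* Since $\mathcal I_n\le n$ and $\Gamma$ is bounded, we may assume that $n_0\ge M$. We construct a distribution that is feasible with high probability and has small $\sigma^2$.

For $t\ge1$, retain each subject of $\mathcal V_t$ in the cell $(\bar a_t,\bar l_t)$ independently with probability
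$$\frac{\epsilon}{N_tM_t\,\mathsf P(\bar A_t=\bar a_t,\bar L_t=\bar l_t)}\le1 .$$
The retained counts $n_t'\le n_t$ are coordinates of a multinomial vector, each with cell probability $\epsilon/(N_tM_t)$. Let $I_t(\bar a_t)$ indicate that $n_t'(\bar a_t,\bar l_t)\ge1$ for all $\bar l_t$. Its mean $\pi_t$ does not depend on $\bar a_t$, and
$$\pi_t\ge c\min(1,\rho_t)^{M_t},\qquad 1-\pi_t\le\frac C{\rho_t},\qquad \mathsf E\frac{I_t(\bar a_t)}{n_t'(\bar a_t,\bar l_t)}\le C\pi_t\min(1,\rho_t^{-1}).\tag{8}$$
For the first bound, split the fold into $M_t$ groups and require each group to hit its own cell. The second is a union bound. The third is immediate if $\rho_t<1$. If $\rho_t\ge1$, it follows from $\pi_t\ge c$ and the binomial bound $\mathsf E(1+n_t')^{-1}\le C/\rho_t$.

Put $e_s=N_s\pi_1\cdots\pi_s$, with $e_0=1$. If $\rho_s\ge1$, then (8) gives
$$e_s\ge cN_s,\qquad e_s^{-1}-N_s^{-1}\le C/n.\tag{9}$$
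If $\rho_s<1$, then
$$e_s\ge cN_s\prod_{t\le s}\min(1,\rho_t)^{M_t}\ge c\,\mathcal I_n.\tag{10}$$
The last inequality is immediate for $s=\tau$. For $s<\tau$ it follows from $(N/N_s)\rho_\tau^M\le\rho_s<1$.

Define $\tilde\lambda(\bar a)=e_\tau^{-1}\prod_{t=1}^\tau I_t(\bar a_t)$. It is supported on complete regimes and has mean $1/N$. Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983), and the folds are independent. Therefore, if the longest common initial segment of $\bar a$ and $\bar a'$ has length $s$,
$$\mathsf E[\tilde\lambda(\bar a)\tilde\lambda(\bar a')]\le N_s/(N^2e_s).$$
There are at most $N^2/N_s$ such pairs. For $0\le f\le1$, (9) and (10) now give
$$\operatorname{Var}\Big\{\sum_{\bar a}\tilde\lambda(\bar a)f(\bar a)\Big\}\le\sum_{s=1}^\tau(e_s^{-1}-N_s^{-1})\le C/\mathcal I_n.\tag{11}$$
Next, expand $\tilde\lambda(\bar a_t)^2$ over pairs with $s\ge t$, and use the third bound in (8) for fold $t$. This gives
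$$\mathsf E\sum_{\bar a_t,\bar l_t}\frac{\tilde\lambda(\bar a_t)^2}{n_t'(\bar a_t,\bar l_t)}\le C\min(1,\rho_t^{-1})\sum_{s\ge t}e_s^{-1}\le C/\mathcal I_n.\tag{12}$$
In the last step, terms with $\rho_s<1$ are bounded by (10), and terms with $\rho_s\ge1$ are at most $C/(\rho_tN_s)\le C/n$. The bound also holds for $t=0$, with $n_0'=n_0$.

Apply (11) to $f=1$ and to $f=(v\cdot\phi)^2$ for unit vectors $v$. By polarization and Chebyshev's inequality, outside an event of probability at most $C/\mathcal I_n$,
$$\Big|\sum\tilde\lambda-1\Big|\le\frac14,\qquad \Big\|\sum\tilde\lambda\,\phi\phi^\top-\int\phi\phi^\top d\Lambda_0\Big\|\le\frac\kappa4 .$$
When these inequalities hold, the normalized $\tilde\lambda$ is feasible in Step 3, and
$$\sigma^2(\hat\Lambda)\le\frac{16}9\sum_{t=0}^\tau\sum_{\bar a_t,\bar l_t}\frac{\tilde\lambda(\bar a_t)^2}{n_t'(\bar a_t,\bar l_t)} .$$
By (12), it follows that $\mathsf P(\mathcal E^c)+\mathsf E[\min\{1,\sigma^2(\hat\Lambda)\}1_{\mathcal E}]\le C/\mathcal I_n$. Finally, part (a) and the boundedness of $\Gamma$ give
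$$\mathsf E\big[|\hat\beta-\beta(\hat\Lambda)|^2\mid\mathcal D\big]\le C\min\{1,\sigma^2(\hat\Lambda)\}\quad\text{on }\mathcal E,$$
which proves (b). ∎

## F Continuous treatments (Theorem 3)

*Proof.* It suffices to consider large $n$. Throughout, $[0,1]^\tau$ is divided into cubes of side $1/K$.

**Upper bound.** Replace each treatment by its interval, and evaluate $\phi$ at the centres of the cubes. The coarsened law satisfies Assumption 1. For large $K$, Assumption 2 holds with $\kappa/2$.

Each coarsened $p_t$, and the coarsened $\mu$, is a weighted average of the original function over a cube. By (1), the coarsened $\theta$ is within $CK^{-\alpha}$ of $m(\beta\cdot\phi)$. By (5), its projection under any feasible $\hat\Lambda$ is within $CK^{-\alpha}$ of $\beta$. Theorem 2(b) and (4) bound the risk by
$$C\{K^{-2\alpha}+n^{-1}+K^{\tau(M-1)}n^{-M}\}.$$
The stated rate follows on taking
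$$K\asymp n^{M/\{2\alpha+\tau(M-1)\}}.\tag{13}$$

**Lower bound.** The model must hold on the boundaries of the cubes as well, so we use overlapping perturbations. Choose distinct primes $b_1,\dots,b_{2^\tau}$, and let $R$ be their product. Take $K$ as in (13) and divisible by $2R$.

Identify opposite faces of $[0,1]^\tau$, and index the grid vertices by $k\in\mathbb Z_K^\tau$. Let $\psi_k$ be the piecewise multilinear hat functions, which sum to one. Colour each vertex by the parities of its coordinates. Every cube then has one vertex of each of the $2^\tau$ colours. Let $T$ be translation by $K/R$ grid steps in the last coordinate. It preserves colours, and its orbits have size $R$.

For each vertex orbit $\{T^rk_0\}$, of colour $i$ say, draw $(x,u)\sim\Pi_\iota$ independently. Here we use Lemma 2 with $t_0=\tau$ and $b=b_i$. At the vertex $k=T^rk_0$, put $x_k=x(j,\cdot)$ and $u_k=u(j,\cdot)$, where $j\equiv r\pmod{b_i}$. Take all $p_t$, and all $g_t$ with $t<\tau$, uniform. For $\bar a$ in a cube $Q$, set
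$$g_\tau(a_\tau\mid\bar a_{\tau-1},\bar l)=\prod_{k\text{ a vertex of }Q}x_k(\bar l),\qquad \mu(\bar a,\bar l)=\theta_0(\bar a)+\{\theta_1(\bar a)-\theta_0(\bar a)\}\sum_k\psi_k(\bar a)u_k(\bar l).$$

By the Chinese remainder theorem, as $r$ varies, the indices $j$ at the vertices of $T^rQ$ run through every combination exactly once. The average of $g_\tau$ over an orbit of cubes is therefore one. It follows that $g_\tau$ is a conditional density. It also follows that the orbit of a subject's cube is a label, uniform on $K^\tau/R$ values.

Positivity holds for small $\zeta$, and property 1 gives $\theta=\theta_\iota$ everywhere. The supremum norm and the Hölder constant of $\theta_1-\theta_0$ are at most $C\delta$. The sum $\sum_k\psi_ku_k$ is bounded and has Hölder constant at most $CK^\alpha$. For $\delta=cK^{-\alpha}$, both priors are thus supported on $\mathcal M_\alpha$.

Join two subjects if their cubes have vertices in a common orbit. This relation depends only on the labels. Given the labels, the data of different connected components are independent under each mixture.

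A subject's likelihood is linear in the pair $(x_k,x_ku_k)$ for each vertex $k$ of its cube, and these vertices lie in different orbits. For a component with fewer than $M$ subjects, the expected likelihood therefore involves only expectations of short products. By property 3, it does not depend on $\iota$.

A subject in a component with at least $M$ members belongs to a tree on $M$ subjects. Each label is joined to a bounded number of labels, so this event has probability at most $C(n/K^\tau)^{M-1}$. By (6), the two mixture laws of the sample satisfy
$$H^2\le C\delta^2n^MK^{-\tau(M-1)}.$$
By (13), this is at most $1/4$ if the constant in $\delta$ is small. Le Cam's bound gives risk at least $cK^{-2\alpha}$. Section A supplies the term $n^{-1}$.

**The projection.** Fix $\chi>0$, and take $K=\lceil n^{(1+\chi)/\tau}\rceil$ and $N=K^\tau$. Repeat Section B with cubes in place of regimes, using the values of $\phi_1$ at their centres to choose active cubes and signs. Multiply the perturbation of $\mu$ on each active cube by $K^{-\alpha}$ times a rescaled copy of a fixed nonnegative smooth bump supported inside the cube. For small $\zeta$, these laws lie in $\mathcal P_\alpha$.

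A node's likelihood is still a polynomial in $j$ times an affine function of $\pm(-1)^j$. The total variation bound therefore holds with a constant $k$ depending on $\chi$. For large $K$, the prior means of the first coordinate of $\mathsf U(\Lambda_0)$ differ by at least $c_\chi K^{-\alpha}$, where $c_\chi>0$ may depend on $\chi$. The prior variances are at most $CK^{-2\alpha}/N$. As in Section B, the risk is at least a positive multiple of $n^{-2\alpha(1+\chi)/\tau}$ for large $n$. Since $\chi$ is arbitrary, the proof is complete. ∎
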